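# A Tight Worst-Case Bound for the Asymmetric Forward/Reverse Auction with an Adaptive Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the forward/reverse auction algorithm of Bertsekas and Castañon for assigning $m$ persons to $n>m$ objects, run with $\epsilon$-scaling and a fixed reduction factor. When its price threshold is adjusted adaptively, every scaling phase after the first takes $O(m^3n)$ bids. For $n\ge 2m$ and integer reduction factors, we construct runs that attain this bound in any prescribed number of consecutive phases. These runs start from zero prices, with a suitable initial threshold and initial $\epsilon$, and their bidding order and ties are chosen adversarially. When the threshold is held fixed within each phase, the bound drops to $O(m^3+n)$. We also show that the purely forward auction can be scaled for asymmetric problems, with $O(m^2)$ bids per phase, by marking prices down between phases. We determine exactly how large a uniform markdown must be.

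**Keywords:** Assignment, auction algorithm, $\epsilon$-scaling, lower bounds, network programming.

## 1. Introduction

In the asymmetric assignment problem, each of $m$ persons must receive a different one of $n>m$ objects, and the total benefit is to be maximized. Auction algorithms solve it by letting persons bid up the prices of objects in increments of at least $\epsilon$. With a small fixed $\epsilon$, the number of bids can be proportional to $C/\epsilon$, where $C$ is the largest absolute benefit (see the price war examples in [2]). The usual remedy is $\epsilon$-scaling, which reduces $\epsilon$ geometrically and carries the prices from one phase to the next. For symmetric problems this makes the forward auction polynomial ([1] and [5]).

Asymmetric problems have an additional optimality condition: the objects left over must be the cheapest ones. Prices inherited from an earlier phase can cause this condition to fail, and the forward auction has therefore been regarded as unsuitable for scaling ([3] and [8]). Bertsekas, Castañon, and Tsaknakis [4] restored the condition by reverse bids, in which objects lower their prices. Bertsekas and Castañon [3] then interleaved the two kinds of bids by means of a threshold $\lambda$, below which no object may be sold. In their main algorithm, $\lambda$ is reduced whenever more than $n-m$ prices fall below it. In a variant, $\lambda$ is fixed throughout a phase. They proved termination, and in most of their experiments the two versions performed almost identically. We know of no published complexity bound for either version.

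The purpose of this paper is to determine the worst case of the main algorithm of [3] and to show how much it can be improved. For a fixed reduction factor, we obtain the following bounds on the number of bids in a phase after the first.

| Method | Bids per phase | Proposition |
|---|---|---|
| Forward/reverse, adaptive threshold | $O(m^3n)$, attained for $n\ge2m$ | 3 and 4 |
| Forward/reverse, fixed threshold | $O(m^3+n)$ | 3 |
| Forward only, with a markdown | $O(m^2)$ | 8 |

The lower bound is the main result. For $n=2m$ it has order $n^4$, so the adjustment of the threshold alone costs a factor of at least order $n$. The threshold couples parts of the problem that share no arc. In our example, four components drive $\lambda$ down by about $m^2\epsilon$ in each phase. During this descent, a fifth component makes about $m^3$ reassignments, and most of its objects must bid again after each one.

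The upper bounds hold for every bidding order. The lower bound uses choices that [3] leaves open. We choose the order of the bids, break the ties, and start from zero prices with $\lambda=-C$ and $\epsilon=C/m^2$. The reduction factor is an integer. We do not claim the same lower bound for a particular queue discipline or for the initial threshold $\lambda=0$.

The closest earlier lower bounds that we know concern the unscaled forward auction [2] and a different auction for unweighted matching [9]. It was observed in [4] that unrestricted switching between forward and reverse bids can prevent termination. Our runs obey the switching rule that excludes this. Our subject is the auction method itself: better time bounds for the assignment problem follow from weight scaling [10] and from minimum cost flow algorithms [6].

In Section 2, we describe the problem and the algorithms. In Section 3, we prove the upper bounds, and in Section 4, we construct the slow runs. Finally, in Section 5, we treat the purely forward method.

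## 2. Asymmetric assignment problems and the threshold algorithms

A person $i$ may be assigned to an object $j$ if $(i,j)$ is an arc, and the benefit is then $a_{ij}$. An *assignment* $S$ is a set of disjoint arcs, and $a(S)$ denotes its total benefit. It is *feasible* if it covers all persons. We assume that a feasible assignment exists, and we write $N=n-m$.

The algorithms of [3] maintain an assignment $S$, prices $p_j$, profits $\pi_i$, and a threshold $\lambda$ such that

$$\pi_i+p_j\ge a_{ij}-\epsilon\quad\text{for all arcs }(i,j),\tag{1}$$

$$\pi_i+p_j=a_{ij}\quad\text{for all }(i,j)\in S,\tag{2}$$

$$p_j\ge\lambda\quad\text{for all assigned objects }j.\tag{3}$$

We call an object *active* if it is unassigned and its price exceeds $\lambda$.

**Forward bid:** An unassigned person $i$ selects an object $j$ maximizing $a_{ij}-p_j$. Let $w$ be the best value among the other objects of $i$. (If there are none, $w$ is a finite number no larger than $a_{ij}-p_j$.) Set

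$$p_j:=\max\{\lambda,\ a_{ij}-w+\epsilon\},\qquad \pi_i:=w-\epsilon.$$

If $a_{ij}-w+\epsilon\ge\lambda$, then $i$ takes $j$, displacing any previous holder.

**Reverse bid:** An active object $j$ selects a person $i$ maximizing $a_{ij}-\pi_i$. Let $\beta$ be this maximum, and let $\gamma$ be the best value among the other persons of $j$ ($-\infty$ if there are none). If $\beta\ge\lambda+\epsilon$, then $j$ takes $i$, releasing any object that $i$ held, and

$$p_j:=\max\{\lambda,\ \gamma-\epsilon\},\qquad \pi_i:=a_{ij}-p_j.$$

Otherwise set $p_j:=\beta-\epsilon$. If more than $N$ prices are now strictly below $\lambda$, perform the *reduction*

$$\lambda:=\text{the $N$th smallest price}.\tag{4}$$

A bid is *successful* if it changes $S$, and *void* otherwise.

A phase alternates between forward and reverse *cycles*, beginning with a forward cycle. A cycle may end once it has enlarged $S$, and a reverse cycle also ends if no object is active. When $S$ becomes feasible, reverse bids continue until no object is active. This is the *adaptive threshold algorithm* ([3], Section 3.4). The *fixed threshold algorithm* ([3], Section 3.5) omits (4). We call a run *prompt* if every cycle ends as early as these rules allow.

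We use the following results from [3] and [4].

PROPOSITION 1. *Bids preserve (1)–(3). A forward bid raises a price by at least $\epsilon$, and a successful reverse bid raises a profit by at least $\epsilon$. Every phase terminates. If a feasible assignment satisfies (1)–(3) and no object is active, then it is within $m\epsilon$ of optimal.*

By (1), forward bids never raise a profit and reverse bids never raise a price.

Between phases, $\epsilon$ is divided by a factor $\theta>1$, the prices are kept, $S$ is emptied, and each profit is reset to $\pi_i=\max_j\{a_{ij}-p_j\}$. We allow $\lambda$ to be reset to any value between its last value and the least price of an object assigned at the end of the preceding phase. The upper endpoint is the choice suggested in [3] for the fixed threshold algorithm.

After this restart, at most $N$ prices are below $\lambda$, and rule (4) preserves this property. Thus exactly $N+1$ prices are below $\lambda$ when a reduction occurs, and *the new threshold is the second largest of them*. By (3), all of these prices belong to unassigned objects.

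## 3. Upper bounds on the number of bids

Let $q_j=\max\{p_j,\lambda\}$, and consider the dual cost

$$D=\sum_i\pi_i+\sum_jq_j-N\lambda.$$

The first proposition shows that a cycle can raise $D$ only slightly, and that large changes of prices or profits lower it. In this section, consecutive bids in the same direction are counted as one cycle.

PROPOSITION 2. *Consider two moments of one cycle, with the later one marked by primes. In a forward cycle, let*

$$Z=\sum_{i\text{ unassigned under }S'}(\pi_i-\pi_i').$$

*In a reverse cycle, let*

$$Z=\sum_{j\notin W,\ j\text{ unassigned under }S'}(q_j-q_j'),$$

*where $W$ is empty if $\lambda'=\lambda$, and otherwise consists of $N$ cheapest objects at the last reduction between the two moments. Then every term of $Z$ is nonnegative, and*

$$D'\le D+m\epsilon-Z.\tag{5}$$

*Proof.* The terms are nonnegative because profits do not rise in a forward cycle, while prices and $\lambda$ do not rise in a reverse cycle. By (1)–(3),

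$$\sum_{(i,j)\in S'}(\pi_i'+q_j')=a(S')\le\sum_{(i,j)\in S'}(\pi_i+q_j)+m\epsilon.$$

In a forward cycle, $\lambda$ is constant. An object unassigned under $S'$ has received only void bids, so $q_j'=q_j$. This gives (5).

In a reverse cycle, a person unassigned under $S'$ has $\pi_i'=\pi_i$. The objects of $W$ have been unassigned and inactive since the last reduction, so each has $q_j'=\lambda'$ and $q_j\ge\lambda$. Their total decrease is at least $N(\lambda-\lambda')$, which offsets the increase of the term $-N\lambda$. This again gives (5). **Q.E.D.**

PROPOSITION 3. *Let $M=4m^3+(\theta+5)m^2$. In every phase after the first, and for every bidding order:*

(a) *Either algorithm makes at most $M$ successful bids.*

(b) *The fixed threshold algorithm makes at most $M+m+n$ bids.*

(c) *The adaptive threshold algorithm makes at most $M+N+2n(M+1)$ bids.*

*Proof.* (a) Let $S_0$ be the assignment obtained in the preceding phase. At the start of the present phase, $\pi_i+q_j\le a_{ij}+\theta\epsilon$ for $(i,j)\in S_0$, and $q_j=\lambda$ for the other $N$ objects. Hence initially $D\le a(S_0)+m\theta\epsilon$. By (1), we have $D\ge a(S_0)-m\epsilon$ at all times.

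Consider a cycle that starts with dual cost $D_{\rm s}$ and ends with dual cost $D_{\rm e}$, and put $\Gamma=D_{\rm s}-D_{\rm e}+2m\epsilon$. Apply (5) from the start of the cycle to an intermediate moment, and from that moment to the end. It follows that $Z$, measured from the start, never exceeds $\Gamma$. Below, unprimed quantities refer to the start of the cycle.

In a forward cycle, consider the $r$th successful bid for an object $j$, with $r\ge2$. It displaces a person $i$ who paid at least $p_j+(r-1)\epsilon$. Immediately after the bid,

$$\pi_i'\le a_{ij}-p_j-(r-1)\epsilon\le\pi_i-(r-2)\epsilon.$$

Therefore $r\le\Gamma/\epsilon+2$. At most $m$ objects receive successful bids in the cycle, since such objects stay assigned.

In a reverse cycle, the $r$th successful bid for a person $i$, with $r\ge 2$, releases an object $j$ with

$$q_j'=p_j'\le a_{ij}-\pi_i-(r-1)\epsilon\le q_j-(r-2)\epsilon.$$

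This object was assigned just before the bid, so it is not in $W$. Again $r\le\Gamma/\epsilon+2$.

Thus each cycle has at most $m(\Gamma/\epsilon+2)$ successful bids. There are at most $2m$ cycles, because each forward cycle enlarges $S$. The differences $D_{\rm s}-D_{\rm e}$ add up to at most $(\theta+1)m\epsilon$. The total is therefore at most

$$m\big[(\theta+1)m+2m(2m+2)\big]=M.$$

(b) A void forward bid lifts a price from below $\lambda$ to $\lambda$. Initially at most $N$ prices are below $\lambda$, and only a void reverse bid can add another. In either algorithm, therefore, the void forward bids outnumber the void reverse bids by at most $N$.

With a fixed threshold, the number of active objects starts at no more than $m$, never increases, and decreases at each void reverse bid. Hence there are at most $m+(m+N)$ void bids.

(c) Profits are constant during a string of consecutive void reverse bids. After bidding in such a string, an object has $p_j=\beta-\epsilon$. If it became active again, it would have $\beta>\lambda+\epsilon$, and its next bid would succeed. So a string has at most $n$ bids. Distinct maximal strings are separated by a successful bid, and there are thus at most $n(M+1)$ void reverse bids. The void forward bids are counted as in (b). **Q.E.D.**

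The proof also covers a first phase with $p=0$, $\lambda=0$, and $\epsilon\ge2C/\theta$, since any feasible assignment can then serve as $S_0$. In particular, both scaled algorithms are polynomial for integer benefits and fixed $\theta$.

## 4. A matching lower bound for the adaptive threshold

We now show that the order of the bound in Proposition 3(c) cannot be improved. Phases are numbered from 0.

PROPOSITION 4. *Let $m\ge2000$, $n\ge2m$, $2\le\theta\le m$, and $K\ge1$ be integers. There is a feasible $m\times n$ problem with integer benefits and*

$$C=2Km^5n\,\theta^K$$

*that has the following property. Start the adaptive threshold algorithm with $S=\emptyset$, $p=0$, $\pi_i=\max_j a_{ij}$, $\lambda=-C$, and $\epsilon=C/m^2$. For a suitable bidding order and tie-breaking, the run is prompt and makes at least $10^{-5}m^3n$ bids in each of the phases $1,\dots,K$. This holds for every way of resetting $\lambda$ allowed in Section 2. If each bid scans the arcs of its bidder, each of these phases takes $\Omega(m^4n)$ operations.*

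For $K\ge\log_2n$, the run therefore makes $\Omega(m^3n\log_\theta(mC))$ bids in all. The rest of this section proves the proposition.

### 4.1. The problem

Put

$$L=\lfloor m/13\rfloor,\qquad \nu=N-L,\qquad \eta=2Km^2n,\qquad Q=m\eta.$$

Phase $k$ uses $\epsilon_k=Q\theta^{K-k}$, and $C=m^2\epsilon_0$. We will use the inequalities

$$L\ge m/14,\qquad L^2\ge6\theta,\qquad \nu-L-4\ge n/4,\qquad \nu<\eta/2<\epsilon_K.\tag{6}$$

The problem has six connected components.

1. The *market* has persons $0,\dots,L-1$. Person $i$ has two *private* objects $x_i,y_i$, each with benefit 0. There are also $\nu$ *spare* objects $s=1,\dots,\nu$, and spare $s$ has benefit $-s$ for every market person. Finally, for each $i\ge1$ there is an *auxiliary* arc $(0,x_i)$ with benefit $-C+\epsilon_0+i\eta$.

2. Each of four identical *pumps* contains a ring of objects $r_0,\dots,r_L$ and persons $c_0,\dots,c_L$. Person $c_t$ is joined to $r_t$ and $r_{t+1}$ with benefit 0, where $r_{L+1}=r_0$. We call $r_0$ the *hub*. One further person $g$ is joined to the hub with benefit 0, and to a *floor* object $f$ with benefit $-C$.

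3. The *clock* is a complete bipartite graph with $m-5L-8$ persons, equally many objects, and zero benefits.

There are $m$ persons and $n$ objects, and the problem is feasible. The market has $N+L$ objects. A pump is symmetric under the *reflection* $r_t\leftrightarrow r_{L+1-t}$, $c_t\leftrightarrow c_{L-t}$, and we relabel it accordingly when convenient.

We call $u_i=-\pi_i$ the *level* of person $i$. A person assigned along an arc of benefit 0 has level equal to the price of the object. When all arcs of the bidder have benefit 0 and the threshold does not interfere, the bids take a simple form. A person takes its cheapest object at the second lowest price plus $\epsilon$. An object takes its highest person at the second highest level minus $\epsilon$.

### 4.2. The clock

The clock supplies the enlargements of $S$ that are needed to change direction. A *script* for a phase is a sequence of bids outside the clock, made without regard to the switching rule, that assigns all persons outside the clock and leaves no active object there.

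PROPOSITION 5. *Suppose that scripts are given for phases $0,\dots,k$, that each changes direction at most $2L+2$ times, and that $\lambda\le-C+\epsilon_0$ throughout. Then clock bids can be inserted to produce a prompt run. All clock prices stay above $\lambda$, so the inserted bids do not affect the scripts.*

*Proof.* A *tick* is a sequence of clock bids, in the direction of the current cycle, that stops when $S$ grows. A forward tick is finite because each bid raises a price by at least $\epsilon$, while the unassigned objects keep their prices. The same argument with profits applies to a reverse tick.

Let $\chi$ be the least price or level in the clock. It starts at 0, and neither restarts nor forward bids lower it. Consider a reverse tick that starts with a given value of $\chi$. Before its last bid, the second highest level is at least that of an unassigned person, so the new prices are at least $\chi-\epsilon$. The last bid sets a price of at least $\chi-2\epsilon$. There are at most $m$ ticks per phase, and $\sum_k\epsilon_k\le2\epsilon_0$. Hence, inductively,

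$$\chi\ge-4m\epsilon_0>\lambda+\epsilon,$$

and the threshold never interferes with a clock bid.

Insert a tick whenever the next script bid is opposite in direction to the current cycle. As long as the clock is incomplete, it has an active object, so cycles end only when $S$ grows. A tick can therefore be needed only at the start, at a change of direction in the script, or after one of the script's $5L+8$ enlargements of $S$. This makes at most $7L+11$ ticks. The clock has at least $8L-8>7L+11$ persons, so it lasts through the script. Further ticks then complete the phase. **Q.E.D.**

From now on we describe only the scripts. The four pumps always perform the same steps, and all four finish their bids in one direction before the script changes direction.

### 4.3. The initial phase

Each of the phases $0,\dots,K$ will end in a state of the following kind.

DEFINITION 1. *The state at the end of a phase with increment $\epsilon$ is standard if $\lambda\le-C$ and:*

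(a) *There is a number $h$ with*
$$(L+1)\epsilon\le h-\lambda-C\le(L+2)\epsilon$$
*such that in each pump the hub has price $h$, the floor has price $h+\epsilon-C$, and $r_t$ has price $h-(L+1-t)\epsilon$ for $1\le t\le L$.*

(b) *Each market person $i$ holds one of $x_i,y_i$, and the other is unassigned and has price $u_i-\epsilon$.*

The script for phase 0 has three steps, with $\epsilon=\epsilon_0$. Initially all levels are 0.

1. Each floor makes a void reverse bid, and its price becomes $-C-\epsilon$.

2. In each pump, $c_t$ takes $r_{t+1}$ at price $(t+1)\epsilon$, for $t=0,\dots,L$. The first of these bids breaks a tie. The hub now has price $h=(L+1)\epsilon$, and $g$ takes the floor at price $h+\epsilon-C$.

3. For $i=1,\dots,L-1$, the object $x_i$ takes person $i$. Its second best value comes from the auxiliary arc, so its price becomes $-C+i\eta$. Next, $x_0$ takes person 0 at price $\lambda=-C$. Finally, each $y_i$ and each spare makes one reverse bid. These last bids are void because $L\eta<\epsilon$.

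No more than $N$ prices are ever below $\lambda$, so no reduction occurs. The final state is standard, and the market levels are

$$u_i=-C+i\eta.\tag{7}$$

### 4.4. The pumps

Fix a phase $k$ with $1\le k\le K$, and write $\epsilon=\epsilon_k$. Assume that the earlier phases followed our scripts and ended in standard states. Let $\ell$ and $h$ be the threshold and the hub price at the end of phase $k-1$.

By Definition 1(b) and the absence of active objects, the market levels at that time lay in $[\ell,\ell+\theta\epsilon]$. The restart lowers each of them by exactly $\theta\epsilon$: condition (1) allows no larger decrease, and the unassigned private object gives this one. Thus at the start of phase $k$,

$$\ell-\theta\epsilon\le u_i\le\ell\le\lambda\le\ell+\theta\epsilon\qquad\text{for all market persons }i.\tag{8}$$

In particular, $\lambda\le -C+\epsilon_0$ throughout the phase. Define

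$$\sigma=h-(\theta+L)L\epsilon,\qquad \varphi=\sigma-2\epsilon-C.$$

Definition 1(a), applied with the increment $\theta\epsilon$, gives

$$(L^2+2-2\theta)\epsilon\le\ell-\varphi\le L^2\epsilon.\tag{9}$$

The first stage of the script prepares the floors to fall to the price $\varphi$.

PROPOSITION 6. *There is a sequence of successful bids in a pump, beginning with forward bids, ending with reverse bids, and changing direction $2L+1$ times, after which $c_t$ holds $r_t$ at price $\sigma-t\epsilon$ for $1\le t\le L$, and $g$ holds the hub at price $\sigma-\epsilon$. The floor is untouched.*

*Proof.* Every ring price below is at least $h-(\theta+L+1)L\epsilon$, which exceeds $h-C$. Also $h-C\ge\lambda$, by (8) and Definition 1(a). So the threshold does not interfere.

After the restart, $g$ has level $h$ and $c_0$ has level $h-L\theta\epsilon$. For $d<h-L\epsilon$, say that the pump is *loaded at $d$* if:

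- $c_0$ and $g$ are unassigned, with levels $d$ and $h$;
- the hub is unassigned, with price at least $h-\epsilon$;
- $c_t$ holds $r_t$ at a price of at least $h$, for $1\le t\le L$.

First let $c_L,c_{L-1},\dots,c_1$ bid in this order. Person $c_t$ takes $r_t$ at price $h+(L+1-t)\epsilon$. Since $\theta\ge2$, the pump is now loaded at $h-L\theta\epsilon$.

From a pump loaded at $d$, perform the following *reverse pass*. After the first bid, each bidder is the object just released.

1. The hub takes $c_L$ at price $h-\epsilon$. Here $g$ is second best, and a tie is broken in favor of $c_L$.
2. For $t=L,\dots,2$, the object $r_t$ takes $c_{t-1}$, whose level is still at least $h$, at price $h-(L+2-t)\epsilon$.
3. The object $r_1$ sees $c_1$ at level $h-L\epsilon$ and $c_0$ at the lower level $d$. It takes $c_1$ back at price $d-\epsilon$.
4. For $t=2,\dots,L$, the object $r_t$ takes $c_t$ back at price $d-t\epsilon$.

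The hub is again unassigned, with price $h-\epsilon$.

Now perform a *forward pass*: for $t=0,\dots,L-1$, person $c_t$ takes its cheaper object $r_{t+1}$ at price $h+t\epsilon$. This leaves $c_L$ unassigned at level $d-L\epsilon$. After reflection, the pump is loaded at $d-L\epsilon$.

After $L$ pairs of passes, the pump is loaded at $\sigma$. Perform one more reverse pass, and then let the hub bid again. It sees $g$, $c_0$, and $c_L$ at levels $h$, $\sigma$, and $\sigma-L\epsilon$. It therefore takes $g$ at price $\sigma-\epsilon$. **Q.E.D.**

### 4.5. The market

The second stage consists of reverse bids. First each floor bids once. The floors are active, since their price $h+\theta\epsilon-C$ exceeds $\lambda$. Then active market objects bid until none is left, with private objects having priority over spares.

PROPOSITION 7. *The bids of the floors are void and set their prices to $\varphi$. The second stage ends with $\lambda=\varphi$ and with Definition 1(b) satisfied. It contains at least $(L^3/4-1)(\nu-L-4)$ bids by spares.*

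*Proof.* Let $P$ be the current highest level of a market person. It does not increase during the stage. We divide the proof into six steps.

*Step 1: The threshold stays close to $P-\epsilon$ or above it.* By (1), every spare $s$ satisfies

$$p_s\ge P-\epsilon-\nu.\tag{10}$$

Immediately after a reduction, at least $N$ unassigned objects have price at most $\lambda$. The ring objects are assigned and the clock prices exceed $\lambda$. So these $N$ objects are among the $N+L$ market objects and the four floors. Hence

$$\text{after a reduction, at most $L+4$ market objects have price above }\lambda.\tag{11}$$

In particular, some spare then has price at most $\lambda$. Together with (8) and (10), this shows that throughout the stage

$$\lambda\ge P-\epsilon-\nu.\tag{12}$$

While the floors bid, the market levels still satisfy (8). By (6), (9), and (12), we then have $\lambda\ge\ell-(\theta+2)\epsilon>\varphi$. Each floor has $\beta=u_g-C=\varphi+\epsilon$. Its bid is therefore void, and its price becomes $\varphi$.

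*Step 2: Every successful bid is made by a private object for its own person, and lowers that person's level by an amount in $[\epsilon,\epsilon+\nu]$.* We show by induction that each successful bid is of this kind and sets the level to $\lambda$.

By (12), the value of an auxiliary arc to $x_i$ is

$$u_0-C+\epsilon_0+i\eta\le\lambda-C+4\epsilon_0<\lambda-2\epsilon_0.$$

The level $u_i$ either has its initial value or equals an earlier value of the threshold. By (8), it is at least $\lambda-2\epsilon_0$. So a private object always selects its own person and has $\gamma-\epsilon<\lambda$. If it succeeds, the new level is $\lambda$. The decrease is at least $\epsilon$ by the bidding rule, and at most $\epsilon+\nu$ by (12).

Suppose that a spare $s$ could take person $i$, so that $u_i-s\ge\lambda+\epsilon$. One of $x_i,y_i$ is unassigned, and by (1) its price is at least $u_i-\epsilon>\lambda$. That object is active and has priority. Hence spares make only void bids.

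*Step 3: The threshold never falls below $\varphi$.* Once the floors have bid, a reduction from $\lambda>\varphi$ selects the second largest of a collection of prices, four of which equal $\varphi$. The result is at least $\varphi$.

If $\lambda=\varphi$, then (6), (9), and (12) give $P\le\varphi+2\epsilon<\ell-\theta\epsilon$. By (8), every market person has then been taken. Only the $N$ unassigned market objects can have prices below $\varphi$, so no further reduction occurs.

It follows from (8) and (9) that each market person is taken at most $L^2$ times. Strings of void bids are finite, as in Proposition 3(c), so the stage is finite.

*Step 4: At most three market objects have the same price.* The numbers $C,\epsilon_0,\dots,\epsilon_K$ are multiples of $Q$. Restarts change the market levels by multiples of $Q$. Apply (7) and Steps 2 and 3 to the present and the earlier phases. Every level of person $i$ since (7) is congruent modulo $Q$ to $i\eta-e$ for some $e$ with

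$$0\le e\le KL^2\nu<\eta/2.$$

Levels of different persons therefore differ by more than $\nu$ modulo $Q$, even when taken at different times.

A private object's price was last set either to its person's level or to that level minus the increment then in use. It is thus congruent modulo $Q$ to a level of that person. Hence at most two private objects share a price.

A successful bid for person $i$ requires $u_i\ge\lambda+\epsilon$, and by (12) this implies $u_i\ge P-\nu$. So $i$ is the highest person, and

$$\text{every successful bid lowers $P$ by more than }\nu.\tag{13}$$

The price of spare $s$ is $z-s$, where $z$ is the value that $P-\epsilon$ had at its last bid, with the increment then in use. Since the spares first bid, $P-\epsilon$ has changed only through decreases of more than $\nu$. Within a phase this is (13), and at a restart the decrease equals the new increment. Two such values of $z$ are therefore equal or more than $\nu$ apart. Hence the spares have distinct prices, which proves the claim.

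*Step 5: The stage ends with $\lambda=\varphi$.* At the end, at least $N$ market objects are unassigned, and all of them have price at most $\lambda$. If $\lambda>\varphi$, the four floors are strictly below $\lambda$. At most $N$ prices are strictly below $\lambda$, so at least four market objects have price exactly $\lambda$. This contradicts Step 4.

*Step 6: Counting the bids.* Each market level starts at no less than $\ell-\theta\epsilon$ and ends at no more than $\varphi+2\epsilon$. By (6) and (9), it falls by at least

$$(L^2-3\theta)\epsilon\ge L^2\epsilon/2.$$

Each successful bid lowers it by at most $2\epsilon$. So every market person is taken at least $L^2/4$ times, and there are at least $L^3/4$ successful bids.

Consider two consecutive successful bids. Let $P$ and $P'$ be the highest levels just before them, and let $\lambda'$ be the threshold at the second. At the first bid, the threshold and all spare prices are at least $P-\epsilon-\nu$, by (10) and (12). At the second, (13) gives

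$$\lambda'\le P'-\epsilon<P-\epsilon-\nu.$$

A reduction to $\lambda'$ has therefore occurred in between. By (11), at least $\nu-L-4$ spares then had price at most $\lambda'$, and each of them must have bid since the first successful bid. This proves the count.

Finally, the last successful bid for person $i$ releases the other private object of $i$, at a price of at least $\lambda+\epsilon$. That object is active, so it bids before the stage ends. Its bid is void and sets its price to $u_i-\epsilon$. Thus Definition 1(b) holds. **Q.E.D.**

### 4.6. Completion of the phase

*Proof of Proposition 4.* The third stage consists of forward bids in each pump. Person $c_0$ sees $r_1$ and the hub at the same price $\sigma-\epsilon$, and takes $r_1$ at price $\sigma$. For $t=1,\dots,L$, the displaced person $c_t$ takes $r_{t+1}$ at price $\sigma+t\epsilon$. The last of these bids gives the hub the price

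$$h'=\sigma+L\epsilon=\varphi+C+(L+2)\epsilon$$

and displaces $g$. The floor has value $-C-\varphi>-h'$ to $g$, so $g$ takes it at price $h'+\epsilon-C$.

All persons outside the clock are now assigned, and no object there is active. Since $\lambda=\varphi\le\ell\le-C$, the state is standard, with $h'$ in place of $h$. The script has changed direction $2L+2$ times. By induction and Proposition 5, the scripts for phases $0,\dots,K$ are realized by a prompt run.

By Proposition 7 and (6), each of the phases $1,\dots,K$ contains at least

$$\Big(\frac{L^3}4-1\Big)\frac n4\ \ge\ \frac{L^3n}{20}\ \ge\ 10^{-5}m^3n$$

bids by spares. Each spare has $L$ arcs, which gives the bound on the number of operations. **Q.E.D.**

## 5. A purely forward algorithm with scaling

The threshold and the reverse bids were introduced to make scaling possible. We now show that scaling is possible without them. Keep $\lambda=0$ and all prices nonnegative, so that every forward bid is successful.

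DEFINITION 2. *A feasible assignment $S$ and a price vector $p\ge0$ are $\epsilon$-settled if every unassigned object has price 0 and*

$$a_{ij}-p_j\ge\max_k\{a_{ik}-p_k\}-\epsilon\qquad\text{for all }(i,j)\in S.$$

By Proposition 1, such an assignment is within $m\epsilon$ of optimal.

**Forward phase with markdown $\Delta$:** Given a $\delta$-settled pair $(S_0,p^0)$, set

$$p_j:=\max\{0,\ p_j^0-\Delta\}\qquad\text{for all }j.$$

Empty the assignment and reset the profits. Make forward bids with increment $\epsilon$ until all persons are assigned.

The analysis uses the alternating path estimate that underlies the symmetric scaling bounds ([1] and [5]). A related estimate of Demange, Gale, and Sotomayor [7] compares the outcome of an approximate ascending auction with the least equilibrium prices. Here we use the estimate to show that a sufficiently large markdown forces every object with a positive price to be sold. We have not found this restart in the literature.

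PROPOSITION 8. *Let $\delta,\epsilon>0$ and $\Delta^*=m\delta+(m-1)\epsilon$.*

(a) *If $\Delta>\Delta^*$, then for every bidding order the phase ends with an $\epsilon$-settled pair, after at most $m\big(1+(\Delta+\Delta^*)/\epsilon\big)$ bids.*

(b) *If $0\le\Delta\le\Delta^*$, there are $m\times(m+1)$ problems and $\delta$-settled pairs for which some run of the phase ends arbitrarily far from optimal.*

*Proof.* Write $\xi_j=p_j-p_j^0$, where $p$ is the current price vector. If $(i,j)\in S_0$ and $(i,j')\in S$, then adding the two approximate optimality conditions for person $i$ gives

$$\xi_{j'}\le\xi_j+\delta+\epsilon.\tag{14}$$

(a) Suppose that person $i$ is about to bid for $j$. Let $k_0$ be the object of $i$ under $S_0$. While $k_t$ is currently assigned, let $k_{t+1}$ be the object that its holder had under $S_0$. These objects are distinct, and after at most $m-1$ steps we reach an unassigned one. It has received no bid, so it has $\xi\le0$. By (14), $\xi_{k_0}\le(m-1)(\delta+\epsilon)$. Since $j$ is a best object for $i$,

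$$\xi_j\le\xi_{k_0}+\delta\le\Delta^*.$$

Initially $\xi_j\ge-\Delta$, and each bid for $j$ raises $\xi_j$ by at least $\epsilon$. At most $m$ objects receive bids, so the stated count follows.

Now suppose that at termination some unassigned object $j_0$ has a positive price. Then $\xi_{j_0}=-\Delta$, and $j_0$ is assigned under $S_0$. While $j_t$ is assigned under $S_0$, let $j_{t+1}$ be the final object of the person who held it. After $t\le m$ steps we reach an object $j_t$ that is unassigned under $S_0$. Its old price was 0 and it has received a bid. By (14),

$$\epsilon\le\xi_{j_t}\le-\Delta+m(\delta+\epsilon).$$

This contradicts $\Delta>\Delta^*$. So all unassigned objects have price 0, and by (1) and (2) the final pair is $\epsilon$-settled.

(b) Take persons $1,\dots,m$, objects $0,\dots,m$, and a number $B>\Delta$. Put $p_t^0=B$ for $t<m$ and $p_m^0=0$. Person $t$ has two arcs, with benefits

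$$a_{t,t-1}=p_{t-1}^0,\qquad a_{t,t}=p_t^0+\delta.$$

The assignment $S_0=\{(t,t-1)\}$ and the prices $p^0$ are $\delta$-settled, and $a(S_0)=mB$.

Let the persons bid in increasing order. Inductively, each person $t<m$ takes object $t$ and sets $\xi_t=-\Delta+t(\delta+\epsilon)$. Person $m$ then values object $m$ at $\delta$, and values object $m-1$ at

$$\Delta-(m-1)(\delta+\epsilon)\le\delta.$$

So person $m$ may take object $m$. The phase ends with total benefit $(m-1)B+m\delta$. This falls short of $a(S_0)$ by $B-m\delta$, and $B$ can be arbitrarily large. **Q.E.D.**

With $\delta=\theta\epsilon$ and $\Delta=m(\theta+1)\epsilon$, a phase takes at most $2(\theta+1)m^2$ bids. Zero prices are $2C$-settled together with any feasible assignment, and the method does not need to know that assignment. We may therefore start from $p=0$ and $\epsilon=2C/\theta$, and stop after the first phase with $\epsilon<1/m$.

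For integer benefits and fixed $\theta$, this finds an optimal assignment with $O(m^2\log(mC))$ bids, independently of $n$, and with $O(m^2n\log(mC))$ operations. For $n\ge2m$, its worst-case phase improves on that of the adaptive threshold algorithm by a factor of at least order $mn$ in bids and, when bids scan their arcs, at least order $m^2$ in operations.
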